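# MINIMAX RATES FOR LEARNING AND FORECASTING UNDER POLYNOMIAL DECAY OF CORRELATIONS

Claude

*Autonomous unpublished manuscript*

We study least squares regression from $n$ observations of a bounded stationary process whose correlations for Lipschitz continuous functions decay like $i^{-b}$. For regression functions in a Hölder ball of order $s$ on $[0,1]^d$ and arbitrary input distributions, we determine the minimax exponent for all $s,b>0$ and $d\ge1$. It equals the exponent $2s/(2s+d)$ of independent data if and only if $b\ge(1+2/d)\max\{1,2s/d\}$. In particular, summable correlations do not suffice. The same minimax exponent governs the forecasting of Lipschitz continuous dynamical systems with this decay from observations with bounded i.i.d. noise, when the best forecaster is required to lie within mean squared distance $1/n$ of the Hölder ball and the constants defining the class are large enough.

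Suppose that a map $F:M\to M$ on a compact set $M\subset\mathbb R^d$ preserves a probability measure $\mu$, and that we record
$$\tilde x_i=F^i(x_0)+\varepsilon_i,\qquad i=0,\dots,n,\tag{1}$$
where $x_0\sim\mu$ and $(\varepsilon_i)$ is a bounded stationary noise process independent of $x_0$. From this record we want to learn how to predict the next observation from the present one. Steinwart and Anghel [12] proved that support vector machines solve this problem consistently if $F$ is Lipschitz continuous and both the system and the noise have summable correlations for Lipschitz continuous functions. They left the question of learning rates open and conjectured that their statistical analysis is not sharp.

Their dependence assumption is very weak, since it concerns only two points in time and requires *both* test functions to be regular. Some regularity of both is unavoidable for an invertible map, because $\psi$ and $\psi\circ F^{-i}$ are perfectly correlated at lag $i$. However, the assumption provides neither a coupling with independent blocks nor a bound on joint densities. The aim of this work is to find out how much can be learned from it alone.

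For independent data and a regression function of smoothness $s$, the optimal rate for the excess risk is $n^{-2s/(2s+d)}$, and this exponent does not require a regular input distribution [6, 13]. Hang and Steinwart [8], following work of Maume-Deschamps [11], obtained the same exponent, up to an arbitrarily small loss, for geometrically $\mathcal C$-mixing processes. That notion measures one test function in $L_1$ and hence excludes the orbits of nontrivial invertible systems. Covariance conditions with Lipschitz functions on both sides were developed by Doukhan and Louhichi [5] and applied to kernel regression, under regularity assumptions on the densities, in [1]. Recent work treats exponentially $\tau$-mixing data [7] and uniformly geometrically ergodic stochastic systems [10]. For polynomial $\beta$-mixing, Yu [16] and Deb and Mukherjee [4] bounded empirical processes; in [4] the exponent $b/(1+b)$ appears, together with a trade-off between dependence and complexity. We know of no matching upper and lower bounds under the polynomial version of the assumption in [12].

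We show that the minimax rate is $n^{-\kappa+o(1)}$ for an explicit exponent $\kappa=\kappa(s,b,d)$. Besides sampling noise, three effects can determine $\kappa$. The labels may carry a fine pattern that persists for a long time. A region of small mass may be visited in a few long stays. Finally, the process may be trapped at many light points, while the remaining observations cancel the correlations that the traps create. The last two effects do not matter for regular input distributions. Thus, in contrast to the independent case, the distribution-free exponent can be strictly smaller than the exponent for regular inputs.

Section 1 introduces the learning method. Section 2 presents the rates for general processes, and Section 3 those for the forecasting problem. Open questions are collected in Section 4. The proofs occupy Sections 5–7 and the Appendix.

## 1. Least squares over a smoothness class

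Let $X:=[0,1]^d$ and $Y:=[-1,1]$. For a distribution $P$ on $X\times Y$ we write $\mathcal R_P(f):=\int(y-f(x))^2dP$ for the risk, $\mathcal R_P^*$ for its infimum and $f^*$ for the regression function. With $\|\cdot\|_P$ denoting the norm of $L_2(P_X)$, we have $\mathcal R_P(f)-\mathcal R_P^*=\|f-f^*\|_P^2$. The Lipschitz constant of a function $\psi$ is $|\psi|_1$, and $\|\psi\|_{\rm Lip}:=\max\{\|\psi\|_\infty,|\psi|_1\}$.

For $s>0$, $k:=\lceil s\rceil-1$ and $u:\mathbb R^d\to\mathbb R$ we put
$$[u]_s:=\max_{|\alpha|=k}\sup_{x\ne x'}\frac{|\partial^\alpha u(x)-\partial^\alpha u(x')|}{\|x-x'\|_2^{s-k}},\qquad \|u\|_s:=\max_{|\alpha|\le k}\|\partial^\alpha u\|_\infty+[u]_s .$$
The Hölder ball and its approximation error are
$$\mathcal F(s,R):=\{f:\|f\|_s\le R\},\qquad \mathcal A_P:=\inf_{f\in\mathcal F(s,R)}\mathcal R_P(f)-\mathcal R_P^*.$$

For $\delta\in\{1,\frac12,\frac14,\dots\}$ let $\mathcal Q_\delta$ be the set of dyadic subcubes of $X$ with side $\delta$. For $c\in\mathcal Q_\delta$ let $c^\circ$ and $c^*$ be the closed sup-norm neighborhoods of $c$ of radii $\delta/2$ and $\delta$. Every point lies in at most $4^d$ of the sets $c^*$. We fix smooth functions $\zeta_c:\mathbb R^d\to[0,1]$, supported in $c^\circ$, with $\sum_{c\in\mathcal Q_\delta}\zeta_c=1$ on $X$ and $\|\partial^\alpha\zeta_c\|_\infty\le C_\alpha\delta^{-|\alpha|}$.

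**DEFINITION 1.1.** For dyadic $h$ let $S_hf:=\sum_{c\in\mathcal Q_h}\zeta_c\,T_cf$, where $T_cf$ is the Taylor polynomial of degree $\lceil s\rceil-1$ at the center of $c$. Given a training set $T\in(X\times Y)^n$, we denote by $f_{T,h}$ a measurably chosen minimizer of the empirical least squares risk over $\mathcal F_h:=S_h\mathcal F(s,R)$.

The set $\mathcal F_h$ is finite dimensional, compact and convex. On $X$ we have $S_hf=f+\sum_c\zeta_c(T_cf-f)$. By Taylor's formula and the Leibniz rule, for $f\in\mathcal F(s,R)$,
$$\sup_X|S_hf-f|\le CRh^s,\qquad S_hf|_X\text{ has an extension with }\|\cdot\|_s\le CR,\tag{2}$$
where $C=C(s,d)$. If $s<1$, then $\sum_c\nabla\zeta_c=0$ on $X$ also gives $|S_hf|_1\le CRh^{s-1}$ on $X$.

## 2. Minimax rates for a class of stochastic processes

For a stationary process $\mathcal Z=(Z_i)$ we write $\operatorname{cor}_i(\psi,\varphi):=\operatorname{Cov}(\psi(Z_0),\varphi(Z_i))$.

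**DEFINITION 2.1.** Let $b,K>0$. A stationary process with values in a compact subset of a Euclidean space has *decay $(b,K)$* if
$$|\operatorname{cor}_i(\psi,\varphi)|\le K\|\psi\|_{\rm Lip}\|\varphi\|_{\rm Lip}\,i^{-b},\qquad i\ge1,$$
for all Lipschitz continuous $\psi$ and $\varphi$.

By a theorem of Collet (see [12], Corollary 5.3), a suitable $K$ exists as soon as $\operatorname{cor}_i(\psi,\varphi)=O(i^{-b})$ for each pair of Lipschitz continuous functions.

We now define the exponent. For $b>1$ let $r:=\max\{d/2,\,1/(b-1)\}$ and
$$v_1:=\frac d{2s},\qquad v_2:=\frac{d+2}{2sb},\qquad v_3:=\frac{d+(r+1)/b}{2s+r},\qquad v_4:=\frac1b.$$
Then
$$\kappa:=\begin{cases}\dfrac1{1+\max\{v_1,v_2,v_3,v_4\}},&b>1,\\[3mm] \min\Big\{\dfrac{2sb}{2s+d+2},\dfrac b2\Big\},&0<b\le1.\end{cases}\tag{3}$$
In the following, $Z_i=(X_i,Y_i)$ is $X\times Y$-valued, $P$ is its distribution and $T_n:=(Z_0,\dots,Z_{n-1})$. Our first result makes no assumption on $P$.

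**THEOREM 2.2.** *Let $s,b,K,R,\tau>0$, and let $h$ be the largest dyadic number with $h^{2s}\le n^{-\kappa}$. There is a constant $C=C(s,b,d,K,R,\tau)$ such that, for all $n\ge2$ and all processes with decay $(b,K)$,*
$$\mathbb E\,\mathcal R_P(f_{T_n,h})-\mathcal R_P^*\le 2\mathcal A_P+Cn^{-\kappa+\tau}.$$

The second result shows that no method has a better exponent.

**THEOREM 2.3.** *Let $s,b,K,R>0$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every possibly randomized method $T\mapsto f_T$, there is a process with decay $(b,K)$ and $f^*\in\mathcal F(s,R)$ for which*
$$\mathbb E\,\mathcal R_P(f_{T_n})-\mathcal R_P^*\ge c\,n^{-\kappa}(\ln n)^{-4}.$$

**REMARK 2.4** (*When dependence is free*). We have $\kappa=2s/(2s+d)$ if and only if
$$b\ge\Big(1+\frac2d\Big)\max\Big\{1,\frac{2s}d\Big\}.\tag{4}$$
Indeed, equality is impossible for $b\le1$, and $v_2\le v_1$ means $b\ge1+2/d$. In that case $r=d/2$, so that $v_3\le v_1$ means $b\ge2s(d+2)/d^2$. The latter implies $v_4\le v_1$.

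For example, if $d=1$ and $s=2$, then $\kappa$ equals
$$\frac b2,\qquad\frac b{1+b},\qquad\frac{9b}{11b+3},\qquad\frac45$$
for $b$ in $(0,1]$, $[1,3]$, $[3,12]$ and $[12,\infty)$, respectively.

For regular input distributions the answer is simpler.

**THEOREM 2.5.** *Let $D\ge1$ and consider only processes for which $P_X$ has a density with values in $[1/D,D]$. Then Theorems 2.2 and 2.3 hold with $\kappa$ replaced, also in the choice of $h$, by*
$$\kappa_0:=\min\Big\{\frac{2s}{2s+d},\ \frac{2sb}{2s\max\{1,b\}+d+2}\Big\}.$$
*Here $C$ also depends on $D$, and $n^\tau$ can be replaced by $\ln n$.*

Hence, even for uniformly distributed inputs, the summable rates with $1<b<1+2/d$ slow down learning by a power of $n$.

## 3. Minimax rates for the forecasting problem

We return to the observations (1).

**ASSUMPTION F$(b,K,L)$.** The map $F$ has Lipschitz constant at most $L$, and the observations take values in $[0,1]^d$. Both $(F^i(x_0))_{i\ge0}$ and $((\varepsilon_i,\varepsilon_{i+1}))_{i\ge0}$ have decay $(b,K)$.

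The condition on the range is a normalization. The condition on the noise holds for every bounded i.i.d. sequence if $K\ge1$.

The risk of a forecaster $f$ is $\mathcal R(f):=\mathbb E\|\tilde x_1-f(\tilde x_0)\|_2^2$. Let $\mathcal R^*$ be its infimum, and let $\mathcal A$ be the infimum of $\mathcal R(f)-\mathcal R^*$ over all $f$ whose coordinates belong to $\mathcal F(s,R)$. We define $\bar f_n$ by applying the method of Theorem 2.2 to each output coordinate of the pairs $(\tilde x_i,\tilde x_{i+1})$, $0\le i<n$.

**THEOREM 3.1.** *For all $s,b,K,L,R,\tau>0$ there is a constant $C$ such that Assumption F$(b,K,L)$ implies*
$$\mathbb E\,\mathcal R(\bar f_n)-\mathcal R^*\le2\mathcal A+Cn^{-\kappa+\tau},\qquad n\ge2.$$

One might hope that deterministic dynamics and independent noise make the problem easier. This is not so.

**THEOREM 3.2.** *For all $s,b>0$ there are $K,L,R$ with the following property. Let $\tau>0$ and let $n$ be sufficiently large. For every method that builds a forecaster $g_n$ from $\tilde x_0,\dots,\tilde x_n$, there are an ergodic system and centered i.i.d. noise satisfying Assumption F$(b,K,L)$ such that*
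$$\mathcal A\le1/n\qquad\text{and}\qquad\mathbb E\,\mathcal R(g_n)-\mathcal R^*\ge n^{-\kappa-\tau}.$$

Since $\kappa<1$, the two theorems identify $\kappa$ as the minimax exponent over the systems with $\mathcal A\le1/n$.

**EXAMPLE 3.3** (*Hyperbolic attractors*). A topologically mixing Axiom A attractor of a $C^2$ diffeomorphism has exponential decay of correlations for its SRB measure [2], so (4) can be met for every $s$. Suppose that the noise is bounded and i.i.d. and that the coordinates of the best forecaster lie in $\mathcal F(s,R)$. Then $\bar f_n$ learns at the rate $n^{-2s/(2s+d)+\tau}$. Neither the invariant measure nor the noise needs a density.

## 4. Discussion

Our results settle the exponent for polynomial decay of correlations. Several questions remain.

*Adaptivity.* The method uses $s$, $R$ and, through $h$, a lower bound on $b$. The usual analysis of hold-out validation does not apply, because Definition 2.1 says little about the dependence between two long blocks.

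*Kernel methods.* The proof uses the Hölder constraint at every scale between $h$ and $1$. We do not know whether support vector machines with a single Gaussian kernel attain $\kappa$ for arbitrary input distributions.

*Smooth dynamics.* The systems in Theorem 3.2 have singular invariant measures, and their best forecasters are only close to the Hölder ball. Smooth maps with physical measures may allow faster rates.

*Lower order terms.* We have not determined the order of the minimax risk within the factor $n^{o(1)}$.

## 5. Proof of Theorem 2.2

The overall scheme is the localized analysis of least squares; see [15]. Since only second moments are available, we replace the usual chaining by a decomposition into spatially localized functions. Throughout, $C$ denotes constants independent of $n$ and the process, and
$$\lambda:=h^{2s}\asymp n^{-\kappa},\qquad\beta:=(d+2)/b,\qquad\gamma_i:=(1+i)^{-b}.$$
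We let $\xi$ be either $\xi(y)=1$ or $\xi(y)=y$, and write
$$\Delta(u):=\frac1n\sum_{i<n}\xi(Y_i)u(X_i)-\mathbb E\,\xi(Y_0)u(X_0).$$

### 5.1. Correlations of localized functions

**LEMMA 5.1.** *Let $(g_k)$ and $(g_k')$ be finite families of Lipschitz continuous functions on $X\times Y$. Assume that at each point at most $4^d$ members of each family are nonzero. Then, for $i\ge0$,*
$$\Big|\sum_k\operatorname{cor}_i(g_k,g'_k)\Big|\le C\gamma_i\max_k\|g_k\|_{\rm Lip}\max_k\|g_k'\|_{\rm Lip}.$$

PROOF. For independent fair signs $\sigma_k$, the sum is the expectation of $\operatorname{cor}_i(\sum\sigma_kg_k,\sum\sigma_kg'_k)$. Moreover, $\|\sum\sigma_kg_k\|_{\rm Lip}\le2\cdot4^d\max_k\|g_k\|_{\rm Lip}$, and likewise for $(g'_k)$. □

For $c\in\mathcal Q_\delta$ we fix $\chi_c$ with $\mathbf 1_{c^\circ}\le\chi_c\le\mathbf 1_{c^*}$ and $|\chi_c|_1\le2/\delta$. If $Q$ is a dyadic cube strictly containing $c$, then $\chi_Q=1$ on $c^*$. We define weights
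$$w_c:=\delta^d\max_{Q\supseteq c}\frac{\mathbb E\chi_Q(X_0)}{\operatorname{vol}Q},$$
where $Q$ runs over the dyadic cubes between $c$ and $X$. For $c\subset Q\in\mathcal Q_\rho$ they satisfy
$$w_c\ge\max\{\delta^d,\mathbb E\chi_c(X_0)\},\qquad w_c\ge(\delta/\rho)^dw_Q,\qquad\sum_{c\in\mathcal Q_\delta}w_c\le C\ln(2/\delta).\tag{5}$$
The last bound follows by replacing the maximum by a sum, to which each scale contributes at most $4^d$.

For $p\in(0,1]$, we call a family $(\phi_c)_{c\in\mathcal Q_\delta}$ of functions on $X$ *$(\delta,p)$-admissible* if $\phi_c$ vanishes outside $c^*$ and
$$\|\phi_c\|_P\le1,\qquad\max\{\|\phi_c\|_\infty,\ \delta|\phi_c|_1\}\le(pw_c)^{-1/2}.$$
The next lemma bounds returns to a small cube by returns to a larger one. This device is familiar from the study of close returns; see, for example, [3].

**LEMMA 5.2.** *For a $(\delta,p)$-admissible family, $\Gamma_i:=\sum_c\operatorname{cor}_i(\xi\phi_c,\xi\phi_c)$ satisfies*
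$$\Gamma_i\le C\delta^{-d}\min\Big\{1,\ \Big(\frac{\gamma_i}{p\delta}\Big)^{d/(d+1)},\ \frac{\gamma_i^{d/(d+2)}}p,\ \frac{\gamma_i}{p\delta^2}\Big\},\qquad i\ge0.\tag{6}$$

PROOF. The first bound follows from $\|\phi_c\|_P\le1$. The fourth follows from Lemma 5.1 and $w_c\ge\delta^d$. For the other two we use
$$\Gamma_i\le\sum_c\mathbb E|\phi_c(X_0)\phi_c(X_i)|.$$
Fix a dyadic $\rho\in[2\delta,1]$. For $Q\in\mathcal Q_\rho$ let $G_Q:=\sum_{c\subset Q}\phi_c^2$. Then
$$2\sum_{c\subset Q}|\phi_c(x)\phi_c(x')|\le G_Q(x)\chi_Q(x')+\chi_Q(x)G_Q(x').$$
We have $\mathbb EG_Q(X_0)\le(\rho/\delta)^d$, $\|G_Q\|_{\rm Lip}\le C\delta^{-d-1}/p$ and $\sum_Q\chi_Q\le4^d$. Lemma 5.1 therefore gives
$$\Gamma_i\le C\delta^{-d}\Big(\rho^d+\frac{\gamma_i}{p\delta\rho}\Big).\tag{7}$$
On the other hand, (5) yields
$$\sum_{c\subset Q}|\phi_c(x)\phi_c(x')|\le4^d\frac{(\rho/\delta)^d}{pw_Q}\chi_Q(x)\chi_Q(x').\tag{8}$$
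We apply Lemma 5.1 to the functions $\chi_Q/\sqrt{w_Q}$ and use $\sum_Q(\mathbb E\chi_Q(X_0))^2/w_Q\le4^d$. This gives
$$\Gamma_i\le C\delta^{-d}p^{-1}(\rho^d+\gamma_i\rho^{-2}).\tag{9}$$
Put $\rho_0:=(\gamma_i/(p\delta))^{1/(d+1)}$ for the second bound in (6), and $\rho_0:=\gamma_i^{1/(d+2)}$ for the third. If $2\delta<\rho_0<1$, we take a dyadic $\rho\in[\rho_0,2\rho_0)$ in (7) or (9), respectively. If $\rho_0\ge1$, the desired bound follows from the first one, and if $\rho_0\le2\delta$, it follows from the fourth. □

### 5.2. A variance inequality

For an admissible family and $1\le k\le n$ we write
$$V_k:=\frac1k\sum_c\operatorname{Var}\Big(\sum_{i<k}\xi(Y_i)\phi_c(X_i)\Big)\le2\sum_{i<k}\max\{\Gamma_i,0\}.$$
A minimum of two numbers is at most any of their weighted geometric means. We apply this to two of the terms in (6), choosing the weights so that $\gamma_i$ has exponent $1/b$. Since $\sum_{i<n}\gamma_i^{1/b}\le C\ln n$, we obtain $V_k\le CU\ln n$ for each of the following values of $U$:
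$$U=(p\delta^{d+2})^{-1/b}\qquad\text{if }1\le b\le1+1/d\quad\text{(terms 2 and 4)},\tag{10}$$
$$U=\delta^{-d}(p\delta)^{-1/b}\qquad\text{if }b\ge1+1/d\quad\text{(terms 1 and 2)},\tag{11}$$
$$U=p^{-1}\delta^{-\beta}\qquad\text{if }1\le b\le1+2/d\quad\text{(terms 3 and 4)},\tag{12}$$
$$U=\delta^{-d}p^{-\beta/d}\qquad\text{if }b\ge1+2/d\quad\text{(terms 1 and 3)}.\tag{13}$$
For $b\le1$, the fourth term alone gives
$$V_n/n\le Cp^{-1}\delta^{-d-2}n^{-b}\ln n.\tag{14}$$
In one range of $b$ these bounds, which treat each lag separately, are not enough.

**LEMMA 5.3.** *Let $1+1/d<b<1+2/d$ and assume $\rho_0:=\delta p^{1-b}<1$. Then every $(\delta,p)$-admissible family with $\delta\ge h$ satisfies*
$$V_n\le C\delta^{-d}\rho_0^{\,d-\beta}p^{-1}\ln n.$$

PROOF. Since $\delta\le\rho_0<1$, there is a dyadic $\rho\in[2\delta,1]$ within a factor $2$ of $\rho_0$. Put $m:=\lceil\rho^{-\beta}/p\rceil$. We split $\{0,\dots,n-1\}$ into consecutive blocks of length $m$, the last one possibly shorter. For a block $I$ of length $k$ and $Q\in\mathcal Q_\rho$, let
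$$S_{I,c}:=\sum_{i\in I}\xi(Y_i)\phi_c(X_i),\qquad N_Q:=\sum_{i\in I}\chi_Q(X_i).$$
If $N_Q\le2kw_Q$, the Cauchy–Schwarz inequality gives $S_{I,c}^2\le2kw_Q\sum_{i\in I}\phi_c(X_i)^2$ for all $c\subset Q$. Otherwise $N_Q\le2(N_Q-\mathbb EN_Q)$, and (8) gives
$$\sum_{c\subset Q}S_{I,c}^2\le C\frac{(\rho/\delta)^d}{pw_Q}(N_Q-\mathbb EN_Q)^2.$$
The family $\chi_Q/(2\sqrt{w_Q})$ is $(\rho,1)$-admissible. Hence (12), with $\xi=1$, shows $\sum_Q\operatorname{Var}(N_Q)/w_Q\le Ck\rho^{-\beta}\ln n$. Together with (5) we find
$$\sum_c\mathbb ES_{I,c}^2\le C(\rho/\delta)^d(k^2+k\rho^{-\beta}/p)\ln n\le Ckm(\rho/\delta)^d\ln n.$$
Equal and adjacent blocks contribute at most $3\sum_I\sum_c\mathbb ES_{I,c}^2$ to $nV_n$. All other pairs of blocks involve only lags larger than $m$. Since $bd/(d+1)>1$, the second bound in (6) shows that they contribute at most
$$Cnm\,\delta^{-d}\big(m^{-b}/(p\delta)\big)^{d/(d+1)}\le Cnm(\rho/\delta)^d,$$
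where we used $m^{-b}/(p\delta)\le\rho^{d+2}/\rho_0$. Thus $V_n\le Cm(\rho/\delta)^d\ln n$, which is the assertion. □

**PROPOSITION 5.4.** *Let $h\le\delta\le1$ and $p:=\lambda\delta^{-2s}$. Then every $(\delta,p)$-admissible family satisfies $\sum_c\mathbb E\Delta(\phi_c)^2\le C\lambda\ln n$.*

PROOF. The sum equals $V_n/n$. After substituting $p=\lambda\delta^{-2s}$, each of the above bounds is a multiple of a power of $\delta$. It therefore suffices to evaluate it at the ends of the interval on which it is used.

If $b\le1$, we use (14) on $[h,1]$. At the ends, $p^{-1}\delta^{-d-2}$ equals $\lambda^{-(d+2)/(2s)}$ and $\lambda^{-1}$. By (3), both are at most $C\lambda n^b$.

If $b>1$, we must show $V_n\le C\lambda^{-\max_jv_j}\ln n$. Put $\delta_*:=\lambda^{1/(2s+r)}\in[h,1]$, so that $p=\delta^r$ at $\delta=\delta_*$. We use the following bounds, where the factor $C\ln n$ is omitted.

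| Range of $b$ | Range of $\delta$ | Bound | Values at the ends |
|---|---|---|---|
| $b\le1+1/d$ | $[h,1]$ | (10) | $\lambda^{-v_2},\ \lambda^{-v_4}$ |
| $b>1+1/d$ | $[\delta_*,1]$ | (11) | $\lambda^{-v_3},\ \lambda^{-v_4}$ |
| $b\ge1+2/d$ | $[h,\delta_*)$ | (13) | $\lambda^{-v_1},\ \lambda^{-v_3}$ |
| $1+1/d<b<1+2/d$ | $[h,\delta_*)$ | Lemma 5.3 | $\lambda^{-v_2},\ \lambda^{-v_3}$ |

In the third row $r=d/2$, and hence $r\beta/d=(r+1)/b$. In the fourth row $r=1/(b-1)=(r+1)/b$, and $\rho_0$ increases from $h$ to $1$ as $\delta$ runs from $h$ to $\delta_*$. □

### 5.3. A decomposition adapted to the input distribution

If $P_X$ is irregular, the terms in a wavelet expansion of $u$ can be much larger than $u$ in $L_2(P_X)$. We therefore construct building blocks that depend on $P_X$. They are used only in the analysis.

**LEMMA 5.5.** *There is a constant $B=B(s,d)\ge2$ with the following property. Let $A\ge2$ be a power of $2$ and $\delta_j:=A^{-j}$. For each $j\ge0$ and $c\in\mathcal Q_{\delta_j}$ there is a set $\mathcal V_c$ of at most $C(A,s,d)$ functions $v$, vanishing outside $c^*$, with*
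$$\|v\|_\infty\le\delta_j^s,\qquad|v|_1\le\sqrt dA\,\delta_j^{s-1},$$
*such that every $u$ with $\|u\|_s\le1$ can be written on $X$, for every $J\ge0$, as*
$$u=\sum_{j<J}B_j\sum_{c\in\mathcal Q_{\delta_j}}v_c+u_J.\tag{15}$$
*Here $v_c\in\mathcal V_c$, $1\le B_j\le B^{j+1}$, $\sum_{c\in\mathcal Q_{\delta_j}}\|v_c\|_P^2\le\|u\|_P^2$ and $\|u_J\|_\infty\le B^J\delta_J^s$. If $s\ge1$, then also $|u_J|_1\le\sqrt dB^J\delta_J^{s-1}$.*

PROOF. Let $\|g\|_{s,\delta}:=\delta^{-s}\|g(\delta\,\cdot)\|_s$. The Leibniz rule and the standard interpolation inequality for Hölder norms give $C_1=C_1(s,d)\ge1$ with
$$\|\zeta_cg\|_{s,\delta}\le C_1\|g\|_{s,\delta}\quad(c\in\mathcal Q_\delta),\qquad\|g\|_{s,\delta}\le C_1(\delta^{-s}\|g\|_\infty+[g]_s).\tag{16}$$

*The sets $\mathcal V_c$.* Fix $c\in\mathcal Q_\delta$ and put $t:=\delta/A$. Let $\mathcal B_c$ consist of all $g$ that vanish outside $c^*$ and satisfy $\|g\|_{s,\delta}\le1$. Let $\mathcal B'_c$ be the subset on which $|g|_1\le\sqrt dA\delta^{s-1}$. We claim that for every $g\in\mathcal B_c$ there is a $g'\in\mathcal B'_c$ with $|g'|\le|g|$ and $\|g-g'\|_\infty\le2t^s$.

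For $s\ge1$ we take $g'=g$. For $s<1$ we put
$$\tilde g(x):=\inf_z\{g(x+z)+t^{s-1}\|z\|_2\}.$$
Then $|\tilde g|_1\le t^{s-1}$, $[\tilde g]_s\le[g]_s$ and $\|g-\tilde g\|_\infty\le t^s$. Hence $g':=\operatorname{sign}(\tilde g)(|\tilde g|-t^s)_+$ has the claimed properties.

By the Arzelà–Ascoli theorem, $\mathcal B'_c$ is compact in the supremum norm. We cover it by closed subsets of diameter at most $t^s$. By scaling, their number can be bounded in terms of $A$, $s$ and $d$. From each subset we select an element of *minimal $L_2(P_X)$-norm*, and these elements form $\mathcal V_c$. For every $g\in\mathcal B_c$ there is then a $v\in\mathcal V_c$ with
$$\|g-v\|_\infty\le3t^s,\qquad[g-v]_s\le2,\qquad\|v\|_P\le\|g\|_P.\tag{17}$$

*The recursion.* Put $u_0:=u$ and $B_j:=C_1B^j$, where $B\ge C_1$ is chosen below. Assume that $\|u_j\|_{s,\delta_j}\le B^j$ and $\|u_j\|_P\le B^j\|u\|_P$. For $c\in\mathcal Q_{\delta_j}$ we have $g_c:=\zeta_cu_j/B_j\in\mathcal B_c$. We choose $v_c$ according to (17) and set
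$$u_{j+1}:=B_j\sum_c(g_c-v_c).$$
Then $u_j=B_j\sum_cv_c+u_{j+1}$ on $X$, and $\sum_c\|v_c\|_P^2\le B_j^{-2}\|u_j\|_P^2\le\|u\|_P^2$. The bounded overlap of the sets $c^*$ gives
$$\|u_{j+1}\|_\infty\le3\cdot4^dB_j\delta_{j+1}^s,\qquad[u_{j+1}]_s\le4^{d+1}B_j,\qquad\|u_{j+1}\|_P\le(1+2^d)\|u_j\|_P.$$
By (16), the induction closes with $B:=7\cdot4^dC_1^2$, which does not depend on $A$. □

### 5.4. Proof of Theorem 2.2

**PROPOSITION 5.6.** *Let $\mathcal U$ be a set of functions on $X$ that have extensions with $\|u\|_s\le R_1$. If $s<1$, assume also that $|u|_1\le R_1h^{s-1}$. Suppose that for every $c\in\mathcal Q_h$ the restrictions of $\mathcal U$ to $c^*\cap X$ span a space of dimension at most $R_1$. Then there is a random variable $W$ with $\mathbb EW^2\le C\lambda n^\tau$ and*
$$|\Delta(u)|\le W(\|u\|_P^2+\lambda)^{1/2},\qquad u\in\mathcal U.$$

PROOF. After rescaling we may assume $\|u\|_s\le1$. Let $J$ be minimal with $A^{-J}\le h$. Then $J\le C\ln n$, and we fix $A$ so large that $B^J\le Cn^{\tau/4}$. We estimate the terms of (15).

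Let $j<J$ and $\delta:=\delta_j$. We enumerate $\mathcal V_c=\{v_{c,k}\}_k$, with repetitions if necessary, and put
$$\phi_{c,k}:=\frac{v_{c,k}}{\sqrt dA\,(\|v_{c,k}\|_P^2+\lambda w_c)^{1/2}},\qquad W_j^2:=\sum_{c,k}\Delta(\phi_{c,k})^2.$$
For each $k$ the family $(\phi_{c,k})_c$ is $(\delta,\lambda\delta^{-2s})$-admissible. Hence $\mathbb EW_j^2\le C\lambda\ln n$ by Proposition 5.4. The Cauchy–Schwarz inequality and (5) give
$$\Big|\sum_c\Delta(v_c)\Big|\le CW_j(\|u\|_P^2+\lambda\ln n)^{1/2}.\tag{18}$$

We turn to the remainder. On $X$ it satisfies $|u_J|\le B^Jh^s$ and $|u_J|_1\le CB^Jh^{s-1}$. For $s\ge1$ the latter bound is part of Lemma 5.5. For $s<1$ it follows from (15) and the Lipschitz bounds on $u$ and the $v_c$.

Fix $c\in\mathcal Q_h$. The set $c^*$ meets a bounded number of the sets $Q^*$ on each level $j<J$. By (15), the functions $\zeta_cu_J$, $u\in\mathcal U$, therefore span a space of dimension at most $C\ln n$ on $X$. We equip it with the norm $\max\{\|g\|_\infty,h|g|_1\}$ and choose an Auerbach basis $(g_{c,k})_k$, that is, a basis of unit vectors whose coefficient functionals have norm one. The coefficients of $\zeta_cu_J$ are then at most $CB^Jh^s$ in absolute value.

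Since $g_{c,k}^2\le\chi_c$, the families $(g_{c,k}/\sqrt{w_c})_c$, padded with zeros, are $(h,1)$-admissible. Hence $W_J^2:=\sum_{c,k}\Delta(g_{c,k})^2/w_c$ satisfies $\mathbb EW_J^2\le C\lambda(\ln n)^2$, and
$$|\Delta(u_J)|\le CB^Jh^s\sum_{c,k}|\Delta(g_{c,k})|\le CB^J\lambda^{1/2}W_J\ln n.\tag{19}$$
By (15), (18) and (19), we may take $W:=CB^J\ln n\sum_{j\le J}W_j$. □

PROOF OF THEOREM 2.2. Let $f_0$ minimize $\mathcal R_P$ over $\mathcal F_h$. Write $f:=f_{T_n,h}$ and $E:=\mathcal R_P(f)-\mathcal R_P(f_0)$. The convexity of $\mathcal F_h$ gives $\|f-f_0\|_P^2\le E$. Moreover,
$$(y-f)^2-(y-f_0)^2=(f^2-f_0^2)-2y(f-f_0),$$
and the empirical mean of this function is nonpositive.

By (2) and the sentence following it, Proposition 5.6 applies to $\{g^2-f_0^2:g\in\mathcal F_h\}$ with $\xi=1$, and to $\{g-f_0:g\in\mathcal F_h\}$ with $\xi(y)=y$. The dimension condition holds because only boundedly many $\zeta_{c'}$ are nonzero on $c^*$. Since $\|f^2-f_0^2\|_P\le C\|f-f_0\|_P$, we obtain $E\le W(E+\lambda)^{1/2}$ for a random variable $W$ with $\mathbb EW^2\le C\lambda n^\tau$. Thus $E\le W^2+\lambda$. Finally, (2) gives $\mathcal R_P(f_0)-\mathcal R_P^*\le2\mathcal A_P+C\lambda$. □

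## 6. Proof of Theorem 2.3

### 6.1. A common frame

Let $N$ be a power of $4$. For $c\in\mathcal Q_{1/N}$ let $x_c^\pm$ be the center of $c$ shifted by $\pm e_1/(4N)$, where $e_1$ is the first unit vector. These points and the origin are $1/(4N)$-separated. All inputs will be among them, and all labels will be $\pm1$. We put
$$a:=N^{-s}(\ln n)^{-2}.$$
Using disjoint smooth bumps, any function on these points that is bounded by $a$ extends to a member of $\mathcal F(s,R)$, provided that $n$ is large.

We construct processes indexed by $\theta\in\{-1,1\}^{\mathcal Q_{1/N}}$ such that $P_X$ does not depend on $\theta$, $|f^*|\le a$ and $f^*(x_c^+)=a\theta_c$. Let KL be the largest Kullback–Leibler divergence between the laws of $T_n$ for two parameters that differ in one coordinate. If ${\rm KL}\le1/2$, Pinsker's inequality shows that, for uniformly distributed $\theta$, every guess of $\theta_c$ is wrong with probability at least $1/4$. This is Assouad's argument [14], and it yields
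$$\max_\theta\mathbb E\|f_{T_n}-f^*\|_P^2\ge\frac{a^2}4\sum_cP_X(\{x_c^+\}).\tag{20}$$

All our processes have the following form. Each time $i\in\mathbb Z$ is a *renewal* with probability $1/\ell$, independently of the others. At a renewal a hidden state is drawn afresh. Between renewals it is moved by a fixed map that preserves its distribution. Given the hidden states, the $Z_i$ are independent, and the law of $Z_i$ depends only on the hidden state at time $i$.

Such a process is stationary. Conditioning on the renewals in $(0,i]$ changes neither the law of $(Z_j)_{j\le0}$ nor that of $(Z_j)_{j\ge i}$, and the two are independent if a renewal occurs. For bounded functions $H$ and $H'$ of these two sequences we thus have
$$\operatorname{Cov}(H,H')=(1-1/\ell)^i\operatorname{Cov}(H,H'\mid\text{no renewal in }(0,i]).\tag{21}$$
The expected number of fresh hidden states involved in $T_n$ is at most $1+n/\ell$. We bound KL by revealing these states and the renewal times.

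### 6.2. Persistent labels

*Family A* has parameters $p\in(0,1]$ and $t\in[2a,1]$. The hidden state consists of independent signs $\omega_c$ with means $a\theta_c/t$, and it is constant between renewals. With probability $1-p$ we let $X_i=0$ and let $Y_i$ be a fair sign. Otherwise $X_i$ is uniform on the points $x_c^\pm$, and at $x_c^\pm$ the label has conditional mean $\pm t\omega_c$. Thus $f^*(x_c^\pm)=\pm a\theta_c$ and $f^*(0)=0$.

For $\|\psi\|_{\rm Lip}\le1$, the function $\mathbb E(\psi(Z_0)\mid\omega)$ is affine in $\omega$. The coefficient of $\omega_c$ is
$$\frac{pt}{4N^d}\sum_{y=\pm1}y\big(\psi(x_c^+,y)-\psi(x_c^-,y)\big),$$
which is at most $ptN^{-d-1}$ in absolute value. For $\psi$ and $\varphi$ of norm at most one, (21) and the independence of the $\omega_c$ now give
$$|\operatorname{cor}_i(\psi,\varphi)|\le p^2t^2N^{-d-2}(1-1/\ell)^i,\qquad{\rm KL}\le C\Big(1+\frac n\ell\Big)\frac{a^2}{t^2}.\tag{22}$$
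The right-hand side of (20) equals $pa^2/8$.

### 6.3. Hidden traps

*Family B* uses the classical pairwise independent sequences over a finite field; compare [9]. Let $q\ge2N^{d/2}$ be a power of $2$, and let $g$ generate the multiplicative group of $\mathbb F_q$. To each $u\in\mathbb F_q$ we assign a pair $(Q,y)\in\mathcal Q_{1/\sqrt N}\times\{-1,1\}$, using all pairs equally often.

Let $\nu_u$ be the uniform distribution on $\{(x_c^-,y):c\subset Q\}$. Let $\nu_u^\theta$ arise from $\nu_u$ by moving $(x_c^-,y)$ to $(x_c^+,y)$ with probability $(1+a\theta_cy)/2$.

At a renewal we draw $U$ and $V$ independently and uniformly from $\mathbb F_q$. At every other time $V$ is multiplied by $g$. If $V\ne0$, the current observation is drawn from $\nu_{U+V}$. If $V=0$, the process is *trapped*: one point is drawn from $\nu_U^\theta$ as part of the hidden state, and it is repeated until the next renewal.

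The marginal distribution is given by
$$P(\{(x_c^+,y)\})=\frac{1+a\theta_cy}{4qN^d},\qquad P(\{(x_c^-,y)\})=\frac1{2N^d}-P(\{(x_c^+,y)\}).$$
Hence $P_X$ does not depend on $\theta$, $f^*(x_c^+)=a\theta_c$ and $f^*(x_c^-)=-a\theta_c/(2q-1)$. The right-hand side of (20) equals $a^2/(8q)$.

**LEMMA 6.1.** *For $\|\psi\|_{\rm Lip},\|\varphi\|_{\rm Lip}\le1$ and $0<i<q-1$, Family B satisfies*
$$|\operatorname{cor}_i(\psi,\varphi)|\le\frac{d+4}{qN}e^{-i/\ell},\qquad{\rm KL}\le C\Big(1+\frac n\ell\Big)\frac{a^2}{qN^d}.\tag{23}$$

PROOF. Write $\psi_0(u):=\int\psi\,d\nu_u$ and $\psi_1(u):=\int\psi\,d\nu_u^\theta$, and likewise for $\varphi$. Then $|\psi_1-\psi_0|\le1/N$. Since $g^i\ne1$, the variables $U+V$ and $U+g^iV$ are independent and uniform. Given that there is no renewal in $(0,i]$, the expectation of $\psi(Z_0)\varphi(Z_i)$ is therefore
$$\mathbb E\psi_0(U)\,\mathbb E\varphi_0(U)+\frac1q\,\mathbb E\Big(\int\psi\varphi\,d\nu_U^\theta-\psi_0(U)\varphi_0(U)\Big).$$
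The support of $\nu_u^\theta$ has diameter at most $\sqrt{d/N}$, so $|\int\psi\varphi\,d\nu_u^\theta-\psi_1(u)\varphi_1(u)|\le d/N$. We also have $|\psi_1\varphi_1-\psi_0\varphi_0|\le2/N$. Finally, $|\mathbb E\psi(Z_0)-\mathbb E\psi_0(U)|\le1/(qN)$, and the same holds for $\varphi$. The first assertion now follows from (21).

The sign $\theta_c$ affects a fresh hidden state only if the process is trapped in $c$. This event has probability $1/(qN^d)$ for every $\theta$, and given it the divergence is at most $Ca^2$. □

### 6.4. Proof of Theorem 2.3

For the term $v_1$ we use Family A with $p=t=\ell=1$ and $N\asymp n^{1/(2s+d)}$. This process is i.i.d., and hence ${\rm KL}\le Cna^2N^{-d}\to0$.

In all other cases we put $\ell:=\ell_0(\ln n)^{-2}$ and choose the parameters as follows.

| Term in (3) | Family | $N\asymp$ | $\ell_0$ | Other parameters |
|---|---|---|---|---|
| $v_2$ | A | $n^{1/(2s+\beta)}$ | $N^\beta$ | $p=t=1$ |
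| $v_3$ | B | $n^{1/(2s+r+d+(r+1)/b)}$ | $N^{(r+1)/b}$ | $q\asymp N^r$ |
| $v_4$ | B | $1$ | $n^{1/(1+b)}$ | $q\asymp n^{b/(1+b)}$ |
| $2sb/(2s+d+2)$ | A | $n^{b/(2s+d+2)}$ | $n$ | $p=1,\ t=N^{-s}$ |
| $b/2$ | A | $1$ | $n$ | $p=n^{-b/2},\ t=1$ |

For Family B we can arrange $q\ge2\max\{N^{d/2},\ell_0\}$, because $b>1$, $r\ge d/2$ and $r\ge(r+1)/b$.

In each row, the factor in front of the exponential term in (22) or (23) is $O(\ell_0^{-b})$. Since $\sup_ii^be^{-i/\ell}\le C\ell^b$, we get $i^b|\operatorname{cor}_i(\psi,\varphi)|\le C(\ln n)^{-2b}$. For the remaining lags $i\ge q-1\ge\ell_0$ of Family B, (21) gives $i^b|\operatorname{cor}_i(\psi,\varphi)|\le\ell_0^be^{-(\ln n)^2}$ for large $n$. All these processes thus have decay $(b,K)$ for large $n$.

In each row we also have ${\rm KL}=O((\ln n)^{-2})$, so (20) applies. For the construction belonging to the term that determines $\kappa$, its right-hand side is of order $n^{-\kappa}(\ln n)^{-4}$. □

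## 7. Proofs of Theorems 3.1 and 3.2

Test functions are extended to the whole space without increasing $\|\cdot\|_{\rm Lip}$.

PROOF OF THEOREM 3.1. Fix an output coordinate $j$. Given $\psi$, put
$$\bar\psi(x,\varepsilon,\varepsilon'):=\psi(x+\varepsilon,(F(x)+\varepsilon')_j).$$
Its Lipschitz norm is at most $(1+L)\|\psi\|_{\rm Lip}$ as a function of $x$, and at most $\|\psi\|_{\rm Lip}$ as a function of $(\varepsilon,\varepsilon')$. As in [12], Lemma 6.1, we condition on the noise. A covariance then splits into an average of correlations of the system and a correlation of the noise pairs. Hence $(\tilde x_i,(\tilde x_{i+1})_j)$ has decay $(b,K(1+L)^2+K)$. We apply Theorem 2.2 and sum over $j$. □

PROOF OF THEOREM 3.2. Let $(Z_i)_{i\in\mathbb Z}$ run over the family that Section 6 provides for sample size $2n$ and $K=R=1$. We store the future of this process in the small digits of a deterministic state. The observations will lie in $[-30,30]^d$; an affine rescaling to $[0,1]^d$ changes only constants. Below, $C$ depends only on $s$, $b$ and $d$, and $n$ is large.

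*The system.* Put
$$G:=\lceil(\ln n)^2\rceil,\qquad\pi:=G^{-b-1},\qquad\eta:=25^{(1-G)/2}.$$
Note that $\eta$ tends to zero faster than every power of $n$. Let $(H_i)$ be i.i.d. Bernoulli variables with mean $\pi$, independent of $(Z_i)$, and let $I_i:=H_i\prod_{j=1}^G(1-H_{i-j})$. The times with $I_i=1$ are more than $G$ apart, and $\pi/2\le\mathbb EI_0\le\pi$. With $\iota(x,y):=x+(20+2y)e_1$ we define
$$x_i:=\sum_{j\ge0}25^{-j}I_{i+j}\,\iota(Z_{i+j})+4I_{i-1}(1+Y_{i-1})e_1.\tag{24}$$
Then $x_{i+1}=F(x_i)$, where
$$F(x):=\begin{cases}25x,&x\in[0,1]^d,\\25(x-8e_1),&x\in8e_1+[0,\eta^2]^d,\\25(x-\iota(z))+4(1+y)e_1,&x\in\iota(z)+[0,\eta^2]^d.\end{cases}$$
Here $z$ runs over the finitely many possible values of $Z_0$, and $y$ is the label of $z$.

Two pieces of the third kind with the same label are at distance at least $1/(4N)-\eta^2\ge\eta^2$, and their images lie in a common cube of side $25\eta^2$. All other pairs of pieces are at distance at least $1$, and all images lie in $[0,25]^d$. Hence $F$ has Lipschitz constant at most $25\sqrt d$.

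Let $\mu$ be the law of $x_0$ and let $M$ be its support. Then $\mu$ is invariant and $F(M)\subset M$. By (21) the process $(Z_i,H_i)$ is mixing, so its factor $(F,\mu)$ is ergodic.

*Decay of correlations.* Let $\psi$ and $\varphi$ have Lipschitz norm at most one, and let $\operatorname{cor}_i$ denote their correlation along $(x_i)$. For $i\le4G$ we subtract $\psi(0)$ from $\psi$ and obtain $|\operatorname{cor}_i|\le C\mathbb E\|x_0\|_2\le C\pi\le Ci^{-b}$.

For $4G<i\le n^2$ we truncate the series in (24) to $j<G$, at a cost of $O(\eta^2)$. Given $(H_j)$, the truncated $x_i$ is a $4$-Lipschitz function of a single $Z_{i+j}$ with $-1\le j<G$. The conditional covariance is thus at most $C(i-G)^{-b}$. The two conditional means depend on disjoint sets of the $H_j$ and are therefore independent. Hence $|\operatorname{cor}_i|\le Ci^{-b}$.

For $i>n^2$ we truncate $x_0$ to $j<i/2$. Then the two states again depend on disjoint sets of the $H_j$. By (21) and $\ell\le2n\le2\sqrt i$,
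$$|\operatorname{cor}_i|\le C25^{-i/2}+Ce^{-\sqrt i/4}\le Ci^{-b}.$$
So the system has decay $(b,C)$.

*The noise and the best forecaster.* Let $\varepsilon_i:=2\sigma_ie_1+\varepsilon_i'$, where the $\sigma_i$ are fair signs, the $\varepsilon_i'$ are uniform on $[-\eta,\eta]^d$, and all are independent. We may restrict attention to forecasters with values in $[-30,30]^d$.

Consider the idealized problem in which, on $\{I_0=1\}$, the pair $(x_0,x_1)$ is replaced by $(\iota(Z_0),4(1+Y_0)e_1)$. This moves both states by $O(\eta^2)$. A shift of this size changes the law of $\varepsilon_0'$ by $O(\eta)$ in total variation. Hence the risk of every forecaster changes by $O(\eta)$, uniformly.

In the idealized problem, the first coordinate of the input lies within $O(\eta)$ of one of the sets
$$[-2,-1],\quad[2,3],\quad\{6\},\quad\{10\},\quad[16,17],\quad[24,25],\quad[20,21].$$
In the first six cases the input $\tilde x$ determines the next state up to $O(\eta)$. This state is $25(\tilde x+2e_1)$, $25(\tilde x-2e_1)$, $0$, $0$, $0$ and $8e_1$, respectively.

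The last case occurs when $I_0=1$ and $\sigma_0=-Y_0$. This event is independent of $Z_0$ and has probability at least $\pi/4$. On it the input is $X_0+20e_1+\varepsilon_0'$, and the best forecast is $4(1+f^*(X_0))e_1$.

We use $4(1+f^*(\tilde x-20e_1))e_1$ in the last case and glue the seven expressions together with fixed smooth cutoff functions. The resulting forecaster has coordinates in $\mathcal F(s,C)$, and its excess risk in the original problem is $O(\eta^{\min\{s,1\}})$. Thus $\mathcal A\le1/n$.

*The lower bound.* For a forecaster $g$ with first coordinate $g^{(1)}$, put $\hat f(x):=\frac14\mathbb Eg^{(1)}(x+20e_1+\varepsilon_0')-1$, where the expectation is over $\varepsilon_0'$ only. Jensen's inequality in the last case gives
$$\mathcal R(g)-\mathcal R^*\ge4\pi\|\hat f-f^*\|_P^2-O(\eta).$$
Deleting from (24) the terms with $i+j\ge n+G$ changes the law of $(\tilde x_0,\dots,\tilde x_n)$ by $O(n\eta)$ in total variation. The modified observations can be simulated from $2n$ consecutive $Z_i$ without knowing $\theta$. Up to this error, $g_n$ therefore defines a randomized regression method for sample size $2n$. By Section 6 there is a $\theta$ for which
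$$\mathbb E\,\mathcal R(g_n)-\mathcal R^*\ge c\pi n^{-\kappa}(\ln n)^{-4}-O(n\eta).$$
Since $\pi\asymp(\ln n)^{-2b-2}$, the assertion follows. □

## APPENDIX: PROOF OF THEOREM 2.5

*Upper bound.* Now $\lambda:=h^{2s}\asymp n^{-\kappa_0}$, and $w_c\le Ch^d$ for $c\in\mathcal Q_h$. By (12)–(14) with $p=1$, every $(h,1)$-admissible family satisfies $\sum_c\mathbb E\Delta(\phi_c)^2\le C\lambda\ln n$.

Let $x_c$ be the center of $c$ and $g_{c,\alpha}(x):=\zeta_c(x)((x-x_c)/h)^\alpha$. For $f,f_0\in\mathcal F_h$, Definition 1.1 gives a representation $f-f_0=\sum t_{c,\alpha}g_{c,\alpha}$ in which the polynomial $\sum_\alpha t_{c,\alpha}((x-x_c)/h)^\alpha$ differs from $f-f_0$ by $O(h^s)$ on $c$. The equivalence of norms on polynomials and the lower bound on the density imply
$$h^d\sum_{c,\alpha}t_{c,\alpha}^2\le C(\|f-f_0\|_P^2+\lambda).$$
The coefficients of $f+f_0$ are bounded. Hence $f^2-f_0^2$ is a combination of products $g_{c,\alpha}g_{c',\alpha'}$ for equal or neighboring cubes, with coefficients $O(|t_{c,\alpha}|)$. After multiplication by $h^{-d/2}/C$, these products and the $g_{c,\alpha}$ form a bounded number of $(h,1)$-admissible families. By the Cauchy–Schwarz inequality, the conclusion of Proposition 5.6 holds for both classes used in the proof of Theorem 2.2, with $\mathbb EW^2\le C\lambda\ln n$. The rest of that proof is unchanged.

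*Lower bound.* Fix a nonzero smooth function, bounded by $1$, with integral zero and compact support in $(0,1)^d$. Let $g_c$ be its copy on $c\in\mathcal Q_{1/N}$, rescaled in the argument only. In Family A with $p=1$, we now take $X_i$ uniform on $X$ and let $Y_i$ have conditional mean $t\sum_c\omega_cg_c(X_i)$. Then $f^*=a\sum_c\theta_cg_c$.

The coefficient of $\omega_c$ in $\mathbb E(\psi(Z_0)\mid\omega)$ is $\frac t2\int g_c(x)(\psi(x,1)-\psi(x,-1))\,dx$. It is $O(tN^{-d-1})$ because $g_c$ has integral zero. Thus (22) holds up to a constant. Guessing $\theta_c$ by the sign of $\int f_{T_n}g_c\,dx$ gives (20) with a right-hand side of order $a^2$. The three choices of parameters with $p=1$ in Section 6.4 now yield the assertion. □
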